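\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Identification under covariate measurement error:\\
a short proof and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Schennach and Starck (2025) asserts that an outcome, a
mismeasured covariate and a measurement at a neighboring site identify the
distributions involving the true covariate. We give a short proof by induction
on moments, with no operator inversion or spectral theory. For a discrete
covariate, it yields the theorem exactly as stated. For a continuous covariate,
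it needs one added condition on the true model. Some addition is unavoidable,
because the continuous case is false as stated. We construct two stationary
spatial models that satisfy all the assumptions and generate the same observable
random field, yet have different regression functions. The added condition holds
whenever the operators diagonalized in the existing argument are bounded on
$L^1$, and also in the linear Gaussian model, where they are not.
\end{abstract}

\section{Introduction}

Many identification results for nonclassical measurement error start from three
observed variables that are independent given the unobserved one.
\citet{SS}, henceforth SS, point out that spatial data supply the third variable
at no cost, in the form of a measurement taken nearby. Their main identification
result (their Theorem 2.1) is obtained by reduction to \citet{Hu} for a discrete
covariate and to \citet{HS} for a continuous one.

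This paper gives a direct proof, which treats both cases at once and takes about
a page. It does not establish the whole statement in SS, and no proof can: we
show that the continuous case is false under the stated assumptions. We prove
the discrete case in full, and the continuous case under a range condition. That
condition is automatic for discrete variables. It is imposed on the true model
only, so the set of competing models is not narrowed.

The established argument, due to \citet{HS}, inverts an integral operator, forms
a family of diagonalizable operators and invokes the uniqueness of spectral
decompositions \citep{DS}. It must then settle the scale, multiplicity and
ordering of the eigenfunctions. Recent work on proxy variables
\citep{Deaner,Guo} takes that result as given, and we know of no alternative
proof at the same level of generality. Our argument replaces these steps by one
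conditional moment restriction, applied repeatedly. The counterexample also
meets the assumptions of Theorem 1 in \citet{HS}, so the difficulty does not
originate in the spatial adaptation by SS.

The closest antecedent of our induction lies in the literature on finite
mixtures. \citet{GMRS} generate the powers of a latent conditional mean
recursively from ``synthetic bits'', and \citet{MSU} apply the idea to treatment
effects. Both invert matrices of observed moments and then solve a finite moment
problem. We use the same recursion to compare two models, which removes the
inversions and allows a continuum of latent values. The unbiased estimators
involved are akin to the bridge functions of \citet{Miao}. The counterexample
rests on the classical back-and-forth method and appears to be new.

Section 2 states the assumptions and the identification theorem, Section 3
presents the counterexample, Section 4 relates both to operator diagonalization,
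and Section 5 concludes. Proofs are collected in Appendix \ref{app}.

\section{Setup and Identification}

At each location $s\in\mathbb R^{d_s}$, one observes
\[
Y(s)=g(X^*(s))+U(s),\qquad X(s)=X^*(s)+V(s),
\]
but not $X^*(s)$. We fix a location $s$ and a shift $\Delta s$, and abbreviate
\[
Y=Y(s),\qquad X=X(s),\qquad Z=X(s+\Delta s),\qquad X^*=X^*(s).
\]
All variables take values in Euclidean spaces, all functions are Borel and all
dominating measures are $\sigma$-finite. The letter $t$ stands for a value of
$X^*$. Densities conditional on $X^*=t$ are specified for every $t$ in a Borel
set $\mathcal X^*$ that carries the law of $X^*$. The next five assumptions are
those of SS, with their numbering.

\begin{assumption}[Exclusion restrictions]\label{a1}
There is a known $\Delta s_0\ge0$ such that, at every location and for every
shift longer than $\Delta s_0$, the variables $Y,X,Z$ are mutually independent
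given $X^*$.
\end{assumption}

The fixed shift is understood to be longer than $\Delta s_0$.

\begin{assumption}[Bounded densities]\label{a2}
The vector $(Y,X,Z,X^*)$ has a density with respect to
$\mu_Y\times\mu_X\times\mu_X\times\mu_X$, where $\mu_X$ is Lebesgue measure or
has finite support. This density is bounded, as are its marginals and
conditionals.
\end{assumption}

\begin{assumption}[Centering]\label{a3}
A known functional $M_x$ satisfies $M_x[f_{X|X^*}(\cdot|t)]=t$ for all
$t\in\mathcal X^*$.
\end{assumption}

As usual, $M_x$ is a feature of the distribution, so it does not distinguish
densities that agree almost everywhere. Write
$[L_{B|A}h](b)=\int f_{B|A}(b|a)h(a)\,d\mu_X(a)$.

\begin{assumption}[Injectivity]\label{a4}
Both $L_{X|X^*}$ and $L_{Z|X^*}$ are one-to-one.
\end{assumption}

SS leave the domain of these operators implicit. Our positive results use
injectivity only on bounded integrable functions, whereas the operators in our
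counterexample are injective on all of $L^1$.

\begin{assumption}[Outcome variation]\label{a5}
If $t_1\ne t_2$, then $f_{Y|X^*}(\cdot|t_1)$ and $f_{Y|X^*}(\cdot|t_2)$ differ on
a set of positive probability.
\end{assumption}

SS assert that, under these five assumptions, $f_{Y,X,Z}$ determines
\begin{equation}\label{four}
f_{Y|X^*},\qquad f_{X|X^*},\qquad f_{Z|X^*},\qquad f_{X^*}
\end{equation}
almost everywhere. (For the conditioning variable, this refers to the law of
$X^*$.) Our proof uses the following property.

\begin{definition}[Range condition]\label{range}
A model satisfies the range condition if there are functions
$\chi_1,\chi_2,\ldots$ with values in $[-1,1]$ whose regressions
$m_j(t)=E[\chi_j(Y)|X^*=t]$ have two properties:
\begin{enumerate}
\item[(a)] the map $m=(m_1,m_2,\ldots)$ is one-to-one on $\mathcal X^*$;
\item[(b)] for each finite product $p=m_{j_1}\cdots m_{j_n}$, some bounded
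function $\varphi$ satisfies $E[\varphi(X)|X^*]=p(X^*)$ almost surely.
\end{enumerate}
\end{definition}

None of these functions needs to be known. Part (a), taken alone, follows from
Assumption \ref{a5}: let the $\chi_j$ be the indicators of boxes with rational
corners. When $\mu_X$ has finite support, part (b) follows from Assumption
\ref{a4}, because the transpose of an injective matrix is onto. \emph{The range
condition therefore adds nothing in the discrete case}, which is the one used in
the empirical application of SS.

\begin{theorem}[Identification]\label{main}
Let the true model satisfy Assumptions \ref{a1}--\ref{a3} and the range
condition. Let a second model satisfy Assumptions \ref{a1}--\ref{a3} and have an
injective operator $L_{Z|X^*}$. If the two models generate the same
$f_{Y,X,Z}$, then their densities \eqref{four} agree almost everywhere.
\end{theorem}

The idea is easiest to see with a binary outcome and $m(t)=E[Y|X^*=t]$. Let
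$\varphi_n(X)$ be conditionally unbiased for $m(X^*)^n$, with $\varphi_0=1$. Then
\[
E[\varphi_{n+1}(X)-Y\varphi_n(X)\mid Z]=0 .
\]
This restriction involves only observables, so it also holds in the second model.
There, injectivity and induction force $\varphi_n(X)$ to be unbiased for the
$n$th power of that model's own regression function. The two regressions thus
have the same moments, jointly with $Z$. The latent variables can then differ
only by a relabeling, which centering excludes.

\section{A Counterexample}

For a continuous covariate, injectivity of $L_{X|X^*}$ ensures only that a product
$p(X^*)$ is an $L^1$ limit of conditional expectations of bounded functions of
$X$. It gives no control over those functions in a competing model. This leaves
enough room for identification to fail.

\begin{theorem}[Failure of identification]\label{counter}
For any $d_s\ge1$, there are two strictly stationary, isotropic random fields
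$(Y(s),X(s),X^*(s))$, indexed by $k=1,2$, with the following properties.
\begin{enumerate}
\item[(i)] Assumptions \ref{a1}--\ref{a5} hold for every $s$ and every
$\Delta s\neq0$, with $\Delta s_0=0$, with $\mu_X$ Lebesgue measure and with
$M_x$ the mean. The operators $L_{X|X^*}$, $L_{Z|X^*}$ and $L_{Z|X}$ are
injective on $L^1$.
\item[(ii)] The observable field $(Y(s),X(s))$ has the same finite-dimensional
distributions for $k=1$ and $k=2$.
\item[(iii)] In both, $X^*(s)$ is uniform on $[-1,1]$. The regression functions
$g_k(t)=E[Y(s)|X^*(s)=t]$ are
\[
g_1(t)=\tfrac58t^3\qquad\text{and}\qquad g_2(t)=\tfrac78t^5 .
\]
\end{enumerate}
\end{theorem}

Hence $f_{Y|X^*}$ is not identified under Assumptions \ref{a1}--\ref{a5}, even if
one adds stationarity and uses all shifts together. The densities in the example
are continuous and bounded away from zero on compact supports.\footnote{Compact
support is inessential. Replace $X^*$ by $\operatorname{artanh}X^*$ and $X$ by
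$\operatorname{artanh}(X/6)$, and take
$M_x[f]=\operatorname{artanh}(6\int\tanh(x)f(x)\,dx)$. The assumptions are
preserved, and $X^*$, $X$ and $Z$ now have support $\mathbb R$.} We include
$L_{Z|X}$ in (i) because \citet{HS} state their rank condition in terms of
$L_{X|X^*}$ and $L_{Z|X}$.

The construction expands the measurement densities in Legendre polynomials, with
coefficients that are functions of $t$. Injectivity holds if the coefficients
have a dense span, while observational equivalence amounts to countably many
bilinear equations. We choose the coefficients one pair at a time. At each stage,
the coefficient in one model is chosen to enlarge the span, and its partner in the
other model is chosen to satisfy the finitely many new equations.

\section{Relation to Operator Diagonalization}

Let $L=L_{X|X^*}$ and let $D_y$ denote multiplication by $f_{Y|X^*}(y|\cdot)$. The
argument of \citet{HS} recovers $LD_yL^{-1}$ from the data on a subspace, and then
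appeals to the uniqueness theory in \citet[Chapter XV]{DS}. That theory concerns
bounded operators with bounded spectral projections. The norm of $LD_yL^{-1}$ is
\[
N(y)=\sup_h\frac{\|LD_yh\|_1}{\|Lh\|_1},
\]
where $h$ ranges over nonzero bounded integrable functions. It can be infinite even
though $D_y$ is bounded. The next result shows that Theorem \ref{main} applies
whenever this norm is finite, and gives two primitive examples.

\begin{proposition}[Sufficient conditions]\label{suff}
Under Assumptions \ref{a1}--\ref{a5}, each of the following implies the range
condition.
\begin{enumerate}
\item[(i)] $N(y)<\infty$ for $\mu_Y$-almost every $y$.
\item[(ii)] The variables are scalar, $Y=\theta_1+\theta_2X^*+U$ with
$\theta_2\ne0$, both $U$ and $V$ are independent of $X^*$, and the characteristic
function of $V$ has no zeros.
\item[(iii)] $V$ is a centered scalar Laplace variable independent of $X^*$,
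$Y\in\{0,1\}$, and $t\mapsto E[Y|X^*=t]$ has two bounded continuous derivatives
on $\mathbb R$, as in probit and logit models.
\end{enumerate}
\end{proposition}

By (i) and Theorem \ref{main}, each model in Theorem \ref{counter} has $N(y)=\infty$
for some $y$. The spectral argument is therefore unavailable there.

The range condition is strictly weaker than (i). Take case (ii) with Gaussian $U$
and with $V$ Gaussian of variance $\sigma^2$, as in the baseline simulation of SS.
For $h(t)=\exp(i\omega t-(t-t_0)^2/(2\lambda^2))$, a Gaussian integral gives
\[
\|Lh\|_1=C\exp\left(-\frac{\omega^2}{2}\,
\frac{\sigma^2\lambda^2}{\sigma^2+\lambda^2}\right),
\]
with $C>0$ independent of $\omega$. Up to a constant factor, $D_yh$ has the same
form with a smaller $\lambda$. Letting $\omega\to\infty$ and taking real or
imaginary parts shows that $N(y)=\infty$ for every $y$. Theorem \ref{main}
nevertheless identifies this model among all those that satisfy Assumptions
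\ref{a1}--\ref{a5}.

\section{Conclusion}

An induction on moments proves the identification theorem of SS for discrete
covariates, and for continuous covariates under a range condition on the true
model. Without a further condition, the continuous statement is false. We do not
claim that the range condition is necessary. In particular, we leave open whether
nonlinear regressions with Gaussian measurement error are in general identified
among all models satisfying Assumptions \ref{a1}--\ref{a5}.

\begin{thebibliography}{99}

\bibitem[Deaner(2023)]{Deaner}
Deaner, B. 2023. ``Controlling for latent confounding with triple proxies.''
arXiv:2204.13815.

\bibitem[Dunford and Schwartz(1971)]{DS}
Dunford, N., and J. T. Schwartz. 1971. \emph{Linear Operators, Part III: Spectral
Operators.} Wiley.

\bibitem[Gordon et~al.(2021)]{GMRS}
Gordon, S. L., B. Mazaheri, Y. Rabani, and L. J. Schulman. 2021. ``Source
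identification for mixtures of product distributions.'' arXiv:2012.14540.

\bibitem[Guo et~al.(2025)]{Guo}
Guo, H., E. L. Ogburn, and I. Shpitser. 2025. ``Comparing two proxy methods for
causal identification.'' arXiv:2512.00175.

\bibitem[Hu(2008)]{Hu}
Hu, Y. 2008. ``Identification and estimation of nonlinear models with
misclassification error using instrumental variables: A general solution.''
\emph{Journal of Econometrics} 144: 27--61.

\bibitem[Hu and Schennach(2008)]{HS}
Hu, Y., and S. M. Schennach. 2008. ``Instrumental variable treatment of
nonclassical measurement error models.'' \emph{Econometrica} 76: 195--216.

\bibitem[Kechris(1995)]{Kechris}
Kechris, A. S. 1995. \emph{Classical Descriptive Set Theory.} Springer.

\bibitem[Mazaheri et~al.(2024)]{MSU}
Mazaheri, B., C. Squires, and C. Uhler. 2024. ``Synthetic potential outcomes and
causal mixture identifiability.'' arXiv:2405.19225.

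\bibitem[Miao et~al.(2018)]{Miao}
Miao, W., Z. Geng, and E. J. Tchetgen Tchetgen. 2018. ``Identifying causal effects
with proxy variables of an unmeasured confounder.'' \emph{Biometrika} 105:
987--993.

\bibitem[Schennach and Starck(2025)]{SS}
Schennach, S. M., and V. Starck. 2025. ``Using spatial modeling to address
covariate measurement error.'' arXiv:2511.03306.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We use one standard measurability fact, which is trivial for finite sets: a
one-to-one Borel map from a Borel subset of a Polish space into a Polish space has
a Borel image and a Borel inverse \citep[Corollary 15.2]{Kechris}.

\begin{proof}[Proof of Theorem \ref{main}]
Tildes refer to the second model, and $\psi$ denotes an arbitrary bounded function.
For bounded $h$, injectivity of $\tilde L_{Z|X^*}$, applied to $h\tilde f_{X^*}$,
gives
\begin{equation}\label{complete}
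\tilde E[h(X^*)\psi(Z)]=0\ \text{ for all }\psi
\quad\Longrightarrow\quad h(X^*)=0\quad\tilde P\text{-a.s.}
\end{equation}

\emph{Step 1: the same estimators are unbiased in both models.} Let
$\tilde m_j(t)=\tilde E[\chi_j(Y)|X^*=t]$, so that $m$ and $\tilde m$ take values
in the compact cube $K=[-1,1]^{\mathbb N}$. For each monomial $F$ on $K$, the range
condition provides a bounded $\varphi_F$ with $E[\varphi_F(X)|X^*]=F(m(X^*))$. We
take $\varphi_F=1$ for $F=1$. We claim that
\begin{equation}\label{transfer}
\tilde E[\varphi_F(X)|X^*]=F(\tilde m(X^*))\quad\tilde P\text{-a.s.}
\end{equation}
This is clear for $F=1$. Suppose it holds for $F$, and let $G(w)=w_jF(w)$.
Conditional independence in the true model gives
\[
E\big[\{\varphi_G(X)-\chi_j(Y)\varphi_F(X)\}\,\psi(Z)\big]=0 .
\]
Only observables appear, so the same holds under $\tilde E$. Conditional
independence in the second model and the induction hypothesis turn this into
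\[
\tilde E\big[\{\tilde E[\varphi_G(X)|X^*]-G(\tilde m(X^*))\}\,\psi(Z)\big]=0 .
\]
By \eqref{complete}, the claim holds for $G$.

\emph{Step 2: the latent variables match up to a relabeling.} By \eqref{transfer},
\[
E[F(m(X^*))\psi(Z)]=E[\varphi_F(X)\psi(Z)]=\tilde E[\varphi_F(X)\psi(Z)]
=\tilde E[F(\tilde m(X^*))\psi(Z)].
\]
Polynomials are dense in $C(K)$. Hence the law of $(m(X^*),Z)$ under $P$ is the law
of $(\tilde m(X^*),Z)$ under $\tilde P$. Extend $m^{-1}$ to $K$ by a constant in
$\mathcal X^*$, and put $\tau=m^{-1}\circ\tilde m$. Then
\begin{equation}\label{law}
(X^*,Z)\text{ under }P\quad\text{has the law of}\quad
(\tau(X^*),Z)\text{ under }\tilde P .
\end{equation}

\emph{Step 3: the relabeling is the identity.} For a box $B$ with rational corners,
let $k_B(t)=P((Y,X)\in B|X^*=t)$, and define $\tilde k_B$ likewise. Conditional
independence and \eqref{law} give
\[
\tilde E[\tilde k_B(X^*)\psi(Z)]=E[1_B(Y,X)\psi(Z)]=E[k_B(X^*)\psi(Z)]
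=\tilde E[k_B(\tau(X^*))\psi(Z)].
\]
By \eqref{complete}, $\tilde k_B=k_B\circ\tau$ almost surely, simultaneously for
the countably many $B$. So, for $\tilde P$-almost every $t$, the second model's law
of $(Y,X)$ given $X^*=t$ is the true law of $(Y,X)$ given $X^*=\tau(t)$. Centering
now yields
\[
t=M_x[\tilde f_{X|X^*}(\cdot|t)]=M_x[f_{X|X^*}(\cdot|\tau(t))]=\tau(t).
\]
Thus the two models share $f_{Y|X^*}$ and $f_{X|X^*}$. By \eqref{law}, they also
share $f_{X^*}$ and $f_{Z|X^*}$.
\end{proof}

In what follows, $I=[-1,1]$, $\|\cdot\|$ is the supremum norm on $I$, and $P_n$ is
the Legendre polynomial of degree $n$. Thus $P_0=1$, $P_1(t)=t$, $\|P_n\|=1$, and
$P_n$ is orthogonal on $I$ to every polynomial of lower degree.

\begin{proof}[Proof of Theorem \ref{counter}]
\emph{Step 1: a single site.} Take the polynomials $a_{ik},b_{jk}$ of Lemma
\ref{poly} below. In model $k$, let $X^*$ be uniform on $I$. Given $X^*=t$, let $Y$,
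$X$ and an auxiliary variable $R$ be independent, with densities
\begin{align*}
f_{Y|X^*}(y|t)&=\tfrac12\,(1+yg_k(t)), && y\in\{-1,1\},\\
f_{X|X^*}(x|t)&=\tfrac1{12}\sum_{i\ge0}a_{ik}(t)P_i(x/6), && |x|\le6,\\
f_{R|X^*}(r|t)&=\tfrac12\sum_{j\ge0}b_{jk}(t)P_j(r), && |r|\le1 .
\end{align*}
By part (c) of the lemma, both series converge uniformly, with sums in $[1/4,7/4]$.
By orthogonality, the densities integrate to one and
\[
E[X|X^*=t]=\frac1{12}\cdot\frac t2\int_{-6}^6\frac{x^2}{6}\,dx=t .
\]
This is Assumption \ref{a3}. Also $E[Y|X^*=t]=g_k(t)$ is strictly increasing, which
gives Assumption \ref{a5}. Integrating term by term,
\[
f_{Y,X,R}(y,x,r)=\frac1{96}\sum_{i,j}P_i(x/6)P_j(r)
\int_I(1+yg_k)\,a_{ik}b_{jk}\,dt .
\]
By part (a), this density does not depend on $k$.

If $h\in L^1(I)$ and $L_{X|X^*}h=0$, orthogonality gives $\int a_{ik}h=0$ for every
$i$. Part (b) then forces $h=0$. So $L_{X|X^*}$ is injective on $L^1$, and the same
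argument applies to $L_{R|X^*}$.

\emph{Step 2: the random field.} Partition $\mathbb R^{d_s}$ into the Voronoi cells
of a homogeneous Poisson process. This partition is stationary and isotropic, and
any two sites share a cell with positive probability. Give the cells independent
labels with density $f_R$, and let $R(s)$ be the label at $s$. Given the field
$R(\cdot)$, draw the triples $(Y(s),X(s),X^*(s))$ independently across sites, from
model $k$'s law of $(Y,X,X^*)$ given $R=R(s)$.

The resulting field is stationary and isotropic. At each site it has the law of
Step 1, which proves (iii). Neither the law of $R(\cdot)$ nor the law of $(Y,X)$
given $R$ depends on $k$, which proves (ii).

\emph{Step 3: the remaining assumptions.} Fix $\Delta s\ne0$, and let $\rho>0$ be
the probability that $s$ and $s+\Delta s$ share a cell. The density of
$X^*(s+\Delta s)$ at $t'$, given $X^*(s)=t$, is the bounded function
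\[
q(t'|t)=\frac\rho2\int_I\frac{f_{R|X^*}(r|t)f_{R|X^*}(r|t')}{f_R(r)}\,dr
+\frac{1-\rho}2 .
\]
By construction, the joint density of $(Y,X,Z,X^*)$ is
\[
\tfrac12\,f_{Y|X^*}(y|t)\,f_{X|X^*}(x|t)\int_If_{X|X^*}(z|t')\,q(t'|t)\,dt' .
\]
Its product form gives Assumption \ref{a1}. It is bounded above and away from zero
on $\{-1,1\}\times[-6,6]^2\times I$, which gives Assumption \ref{a2}.

Next, $L_{Z|X^*}=L_{X|X^*}Q$, where $[Qh](t')=\int q(t'|t)h(t)\,dt$. If
$h\in L^1(I)$ and $L_{Z|X^*}h=0$, then $Qh=0$, and so
\[
0=2\int_Ih\,Qh=\rho\int_I\frac{(L_{R|X^*}h)^2}{f_R}
+(1-\rho)\Big(\int_Ih\Big)^2 .
\]
Hence $L_{R|X^*}h=0$ and $h=0$. This completes Assumption \ref{a4}.

Finally, $L_{Z|X}=L_{Z|X^*}L_{X^*|X}$. For $h\in L^1([-6,6])$, Bayes' rule gives
\[
L_{X^*|X}h=\sum_{i\ge0}c_ia_{ik},\qquad
c_i=\frac1{24}\int_{-6}^6P_i(x/6)\frac{h(x)}{f_X(x)}\,dx ,
\]
and the $c_i$ are bounded. If $L_{Z|X}h=0$, this series vanishes, so every $c_i$ is
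zero by part (d). Then $h/f_X$ is orthogonal to all polynomials, and $h=0$.
\end{proof}

\begin{lemma}\label{poly}
Let $g_1(t)=5t^3/8$ and $g_2(t)=7t^5/8$. There are real polynomials $a_{ik},b_{jk}$
$(i,j\ge0;\ k=1,2)$, with $a_{0k}=b_{0k}=1$ and $a_{1k}(t)=t/2$, such that:
\begin{enumerate}
\item[(a)] $\int_Ig_1^e\,a_{i1}b_{j1}=\int_Ig_2^e\,a_{i2}b_{j2}$ for all $i,j$ and
for $e\in\{0,1\}$;
\item[(b)] for each $k$, each of the sequences $(a_{ik})_i$ and $(b_{jk})_j$ spans a
dense subspace of $C(I)$;
\item[(c)] for each $k$, $\sum_{i\ge1}\|a_{ik}\|\le3/4$ and
$\sum_{j\ge1}\|b_{jk}\|\le3/4$;
\item[(d)] for each $k$, the only bounded sequence $(c_i)$ with
$\sum_ic_ia_{ik}=0$ on $I$ is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
We grow two finite lists of pairs, $(a_{i1},a_{i2})$ and $(b_{j1},b_{j2})$. At every
stage they satisfy (a) and the following property:
\begin{quote}
$(*)$ For each $k$, the polynomials $g_k^ea_{ik}$, indexed by $i$ and
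$e\in\{0,1\}$, are linearly independent. So are the polynomials $g_k^eb_{jk}$.
\end{quote}
The prescribed initial terms satisfy $(*)$, because the degrees involved are
distinct. They also satisfy (a). Indeed, the case $e=0$ is trivial, both $g_k$ are
odd, and $\int_Itg_1(t)\,dt=\int_Itg_2(t)\,dt=1/4$.

A \emph{task} is a choice of one of the two lists, one model $k$ and one monomial
$t^d$. Arrange the tasks in a sequence in which each occurs infinitely often.
Suppose the $n$th task names the $a$-list, model $1$ and $t^d$; the other cases are
symmetric. Set $w_1=t^d$, and choose a polynomial $w_2$ such that
\[
\int_Iw_2\,g_2^e\,b_{j2}=\int_Iw_1\,g_1^e\,b_{j1}
\qquad\text{for all current $j$ and for $e\in\{0,1\}$.}
\]
This finite system has a solution in the span of the $g_2^eb_{j2}$, since their Gram
matrix is invertible by $(*)$. Take $N$ larger than the degrees of $w_1$, $w_2$ and
all current $g_ka_{ik}$ and $g_kb_{jk}$. Append to the $a$-list the pair
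\[
\big(w_1+P_N/n,\ \ w_2+P_N/n\big).
\]
Property (a) persists, because $P_N$ is orthogonal to every current $g_k^eb_{jk}$.
Property $(*)$ persists, because the two new polynomials for model $k$ have degrees
$N$ and $N+\deg g_k$, which exceed all earlier degrees. The new polynomial for model
$1$ lies within $1/n$ of $t^d$. Since each task recurs, every monomial lies in the
closure of each of the four infinite sequences. Weierstrass' theorem gives (b).

Multiplying both members of a pair by the same positive number preserves (a), (b)
and $(*)$. Scale the $b$-pairs with $j\ge1$ so that they satisfy (c). Define
\[
\gamma_n=\min_{k=1,2}\ \min\Big\{\Big\|\sum_{i\le n}c_ia_{ik}\Big\|:\
\max_{i\le n}|c_i|=1\Big\},
\]
so that $1=\gamma_0\ge\gamma_1\ge\cdots$, with every $\gamma_n$ positive by $(*)$.
For $i=2,3,\ldots$ in turn, scale the $i$th $a$-pair so that
$\|a_{ik}\|\le2^{-i-1}\gamma_{i-1}$ for both $k$. This gives (c). If
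$\sum_ic_ia_{ik}=0$ and $|c_i|\le C$, then for $n\ge1$
\[
\gamma_n\max_{i\le n}|c_i|\le\Big\|\sum_{i>n}c_ia_{ik}\Big\|
\le C\,2^{-n-1}\gamma_n .
\]
Dividing by $\gamma_n$ and letting $n\to\infty$ proves (d).
\end{proof}

\begin{proof}[Proof of Proposition \ref{suff}]
(i) The supremum defining $N(y)$ can be restricted to a countable $L^1$-dense set of
functions $h$, so it is measurable in $y$. Choose increasing sets $A_n$ of finite
$\mu_Y$-measure that cover almost every $y$, with $N(y)\le n$ on $A_n$. Let the
$\chi_j$ be the indicators of the sets $B\cap A_n$, where $B$ is a box with rational
corners. Then $m(t)$ determines the law of $Y$ given $X^*=t$, so $m$ is one-to-one
by Assumption \ref{a5}.

Let $h$ be bounded and integrable. For $\chi_j=1_{B\cap A_n}$, Fubini's theorem gives
\[
\|L(m_jh)\|_1\le\int_{A_n}\|LD_yh\|_1\,d\mu_Y(y)\le n\,\mu_Y(A_n)\,\|Lh\|_1 .
\]
Iterate this bound and note that $L$ preserves integrals. For each product $p$, we
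obtain a constant $C_p$ such that
\[
\Big|\int ph\,d\mu_X\Big|\le\|L(ph)\|_1\le C_p\|Lh\|_1 .
\]
By the Hahn--Banach theorem, the functional $Lh\mapsto\int ph\,d\mu_X$ extends
boundedly to $L^1$, where it is represented by a bounded function $\varphi$. Thus
\[
\int ph\,d\mu_X=\int\varphi\,Lh\,d\mu_X=\int E[\varphi(X)|X^*=t]\,h(t)\,d\mu_X(t)
\]
for all such $h$, which is part (b) of Definition \ref{range}.

(ii) Let the $\chi_j$ be the functions $\cos\omega y$ and $\sin\omega y$ with $\omega$
rational. We have
$E[e^{i\omega Y}|X^*=t]=e^{i\omega(\theta_1+\theta_2t)}E[e^{i\omega U}]$, and the last
factor is nonzero for small $\omega$. Hence $m$ is one-to-one. Each product has the
form $p(t)=\sum_lc_le^{i\xi_lt}$ with finitely many terms, and we may take
\[
\varphi(x)=\operatorname{Re}\sum_l\frac{c_l\,e^{i\xi_lx}}{E[e^{i\xi_lV}]} .
\]

(iii) Take every $\chi_j$ to be the indicator of $\{1\}$. Then $m$ is one-to-one by
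Assumption \ref{a5}, and each product $p$ is bounded with two bounded continuous
derivatives. If $V$ has density $e^{-|v|/\sigma}/(2\sigma)$, two integrations by parts
give $E[p(t+V)-\sigma^2p''(t+V)]=p(t)$. So $\varphi=p-\sigma^2p''$ has the required
property.
\end{proof}

\end{document}
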